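# Averaging a Large Band of Bandits: A Short Proof of Optimal Switching Regret for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switching regret for adversarial linear bandits over the $d$-dimensional $\ell_p$ unit ball, $p\in(1,2]$. Luo, Zhang, Zhao and Zhou (2022) proved that regret $\tilde O(\sqrt{dST})$ is achievable over $T$ rounds against comparators with at most $S-1$ switches. Their proof uses two loss estimators, an injected bias, six parameters and an imported local-norm lemma. We give a self-contained proof of about a page, with one estimator, one parameter and one potential. The idea is to average restarted learners *before* exploring, so that the curvature of the ball pays for their disagreement. The resulting bound is $7\sqrt{dST\log T/(p-1)}$. The proof extends to all symmetric strongly convex domains.

## 1 Introduction

We study adversarial linear bandits in which the benchmark may change during the game. With full information, the classical remedy is to start a new learner in every round and aggregate them. With bandit feedback there is an obstacle: a learner of small weight may need information that the aggregate has stopped collecting.

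Luo et al. (2022) overcame this obstacle on $\ell_p$ balls. Their main theorem gives an efficient algorithm with the optimal switching regret $\tilde O(\sqrt{dST})$ for known $S$. They bound the regrets of the base learners and of a meta learner separately. The base bound rests on a local-norm lemma of Bubeck et al. (2018) and contains a term that can be too large. A bias in the meta losses cancels that term. The meta learner also needs a second estimator, built from an inverse covariance matrix, along with its own exploration, learning rate and fixed-share step. This suggests a question: *how much of this machinery does the result require?*

We show that all of it can be removed. Section 3 proves two elementary inequalities, and Section 4 derives the regret bound from them. The only outside fact used is the strong convexity of $\|\cdot\|_p^2$, which we also prove in Appendix A. The assumptions and the rate are those of the original theorem, and the dependence on $1/(p-1)$ improves from exponential to a square root. Section 5 gives two extensions.

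The simplification comes from attaining the bound with a different algorithm. Since Luo et al. phrase their theorem for their own algorithm and tuning, Appendix B also gives a short proof of that literal statement. The main proof does not use it.

**High-level ideas.** On a ball, a learner whose mean action is $a$ can explore with probability $1-\|a\|$ at no cost. Luo et al. pick a base learner at random and let it explore, so their exploration rate is essentially the average of the quantities $1-\|a^{(i)}\|$. We first form the average $a$ of the points $a^{(i)}$ and explore at the larger rate $1-\|a\|$. By strong convexity, the gain is at least of the order of the variance of the $a^{(i)}$. This variance is exactly what exponential weights has to pay for, so one estimator serves both levels.

Next, we weight each learner by its own potential instead of by its past loss. The stability terms then appear only through their weighted average, which is always small, and nothing is left to cancel. Finally, we explore with random sign vectors instead of coordinate vectors. The estimator then has a small second moment in the dual norm itself, so local norms are not needed.

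**Related work.** Restarting in every round is due to Hazan and Seshadhri (2007). Letting each new learner enter with unit weight and tracking the total weight follows the sleeping-experts literature (Blum and Mansour, 2007; Luo and Schapire, 2015). Using curvature to pay for aggregation is familiar from exp-concave losses (Hazan et al., 2007); here the curvature comes from the domain.

Barrier regularization with exploration proportional to the distance from the boundary comes from Abernethy and Rakhlin (2009), Bubeck et al. (2012) and Bubeck et al. (2018). Kerdreux et al. (2021) extend it to a class of strongly convex sets. Random-sign estimators are standard in zeroth-order optimization (Spall, 1992; Duchi et al., 2015). In non-stationary convex bandits, Zhao et al. (2021) and Liu et al. (2025) also query around the experts' average and share one estimator among them.

We know of no other proof of the theorem of Luo et al. For unconstrained linear bandits, Rumi et al. (2026) use it as a black box, while Jacobsen et al. (2026) obtain dynamic regret through a reduction specific to that setting. Mayo (2026) proves high-probability static regret bounds on the Euclidean ball.

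## 2 Problem Setup and Notations

**Problem setup.** Fix $p\in(1,2]$, $q=p/(p-1)$ and $T\ge2$. Write $\|\cdot\|=\|\cdot\|_p$, $\|\cdot\|_*=\|\cdot\|_q$ and $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1\}$. An adversary fixes $\ell_1,\dots,\ell_T$ with $\|\ell_t\|_*\le1$. In round $t$ the learner plays $x_t\in\mathcal X$ and sees only $\langle\ell_t,x_t\rangle$. For a fixed sequence $u_1,\dots,u_T\in\mathcal X$ with at most $S-1$ switches, where $S$ is known, the switching regret is
$$\mathrm{Reg}_S=\sum_{t=1}^T\langle\ell_t,x_t-u_t\rangle .$$

**Notations.** We write $\mathbb E_t$ for expectation conditional on the first $t-1$ rounds. Throughout,
$$h(x)=1-\|x\|^2,\qquad \kappa=p-1\in(0,1].$$
The standard strong convexity of $\|\cdot\|_p^2$ (Ball et al., 1994; see Appendix A) says that for all $x,y\in\mathbb R^d$,
$$h(y)+\kappa\|y-x\|^2\le h(x)+\langle\nabla h(x),y-x\rangle. \tag{1}$$

## 3 Averaging a Large Band of Bandits: A Potential

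For $\theta\in\mathbb R^d$, define
$$F(\theta)=\max_{u\in\mathcal X}\ h(u)\,e^{\langle\theta,u\rangle},$$
and let $a(\theta)$ be the maximizer. This is the follow-the-regularized-leader point for the barrier $-\log h$. Note that $F(\theta)\ge F(0)=1$. We apply (1) twice, first to one learner and then to an average of learners.

**Lemma 1.** *For all $\theta,g\in\mathbb R^d$, with $a=a(\theta)$,*
$$F(\theta-g)\le F(\theta)\exp\Big(-\langle g,a\rangle+\frac{h(a)\|g\|_*^2}{4\kappa}\Big).$$

*Proof.* Since $F(\theta)>0$, we have $h(a)>0$. So $a$ is an interior maximizer, and $\nabla h(a)=-h(a)\theta$. For $u=a+\delta\in\mathcal X$, inequality (1) and $1+z\le e^z$ give
$$h(u)\le h(a)\exp\Big(-\langle\theta,\delta\rangle-\frac{\kappa\|\delta\|^2}{h(a)}\Big).$$
Multiply by $e^{\langle\theta-g,u\rangle}$ and use $-\langle g,\delta\rangle-\kappa\|\delta\|^2/h(a)\le h(a)\|g\|_*^2/(4\kappa)$. ∎

**Lemma 2.** *Let $a=\sum_i\pi_ia^{(i)}$ be a convex combination of points of $\mathcal X$, and let $\|g\|_*\le\kappa/2$. Then*
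$$\sum_i\pi_i\exp\Big(\langle g,a-a^{(i)}\rangle+\frac{h(a^{(i)})\|g\|_*^2}{4\kappa}\Big)\le1+\frac{h(a)\|g\|_*^2}{\kappa}.$$

*Proof.* Call the two terms in the exponent $z_i$ and $b_i$. Since $|z_i|\le1$ and $0\le b_i\le1/16$,
$$e^{z_i+b_i}\le e^{z_i}+b_ie^{z_i+b_i}\le1+z_i+z_i^2+4b_i .$$
By Hölder's inequality and (1),
$$z_i^2+4b_i\le\frac{\|g\|_*^2}{\kappa}\Big(\kappa\|a^{(i)}-a\|^2+h(a^{(i)})\Big)\le\frac{\|g\|_*^2}{\kappa}\Big(h(a)+\langle\nabla h(a),a^{(i)}-a\rangle\Big).$$
Average with the weights $\pi_i$. The terms linear in $a^{(i)}-a$, including $z_i$, vanish. ∎

## 4 Optimal Switching Regret over $\ell_p$ Balls

The algorithm keeps one potential for each starting time $i$. Empty sums are zero, so each new learner enters with weight $w_{t,t}=1$.

> **Algorithm 1.** Input: $\gamma\in(0,1]$. Set $\eta=\kappa\gamma/(2d)$. For $t=1,\dots,T$:
>
> 1. For each $i\le t$, let
> $$\theta_t^{(i)}=-\eta\sum_{\tau=i}^{t-1}\hat\ell_\tau,\qquad w_{t,i}=F(\theta_t^{(i)})\exp\Big(\eta\sum_{\tau=i}^{t-1}\big(\langle\hat\ell_\tau,a_\tau\rangle-\gamma\big)\Big).$$
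> 2. Set $W_t=\sum_{i\le t}w_{t,i}$, $\ a_t=\sum_{i\le t}\frac{w_{t,i}}{W_t}\,a(\theta_t^{(i)})$ and $\rho_t=1-(1-\gamma)\|a_t\|$.
> 3. With probability $1-\rho_t$, play $x_t=a_t/\|a_t\|$ and set $\hat\ell_t=0$. Otherwise draw $\sigma_t$ uniformly from $\{\pm1\}^d$, play $x_t=d^{-1/p}\sigma_t$, and set
> $$\hat\ell_t=\frac{d^{1/p}\langle\ell_t,x_t\rangle}{\rho_t}\,\sigma_t=\frac{\langle\ell_t,\sigma_t\rangle}{\rho_t}\,\sigma_t .$$

Round $t$ takes $O(dt)$ time, because $a(\theta)$ has a closed form. We have $a(0)=0$, and for $\theta\ne0$, optimizing the direction and then the radius gives
$$a(\theta)_n=\frac{\|\theta\|_*}{1+\sqrt{1+\|\theta\|_*^2}}\ \operatorname{sign}(\theta_n)\Big(\frac{|\theta_n|}{\|\theta\|_*}\Big)^{q-1}.$$
The analysis has three steps. We define $w_{T+1,i}$ by the formula in line 1.

**Step 1: the estimator.** We claim that
$$\mathbb E_t[x_t]=(1-\gamma)a_t,\qquad \mathbb E_t[\hat\ell_t]=\ell_t,\qquad \|\hat\ell_t\|_*\le\frac d\gamma,\qquad h(a_t)\,\mathbb E_t\|\hat\ell_t\|_*^2\le2d. \tag{2}$$
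The first two hold because $\sigma_t$ has mean zero and identity covariance. The third follows from $|\langle\ell_t,x_t\rangle|\le1$, $\|\sigma_t\|_*=d^{1/q}$ and $\rho_t\ge\gamma$. For the fourth, Hölder's inequality gives $\|\ell_t\|_2^2\le d^{1-2/q}$, so
$$\mathbb E_t\|\hat\ell_t\|_*^2=\frac{d^{2/q}\|\ell_t\|_2^2}{\rho_t}\le\frac d{\rho_t},\qquad\text{while}\qquad h(a_t)\le2(1-\|a_t\|)\le2\rho_t .$$

**Step 2: the weights stay small.** Let $g=\eta\hat\ell_t$, so that $\|g\|_*\le\kappa/2$ by (2). For $i\le t$,
$$w_{t+1,i}=w_{t,i}\,\frac{F(\theta_t^{(i)}-g)}{F(\theta_t^{(i)})}\,e^{\langle g,a_t\rangle-\eta\gamma}.$$
Apply Lemma 1 to each ratio, then Lemma 2 with $\pi_i=w_{t,i}/W_t$, and then (2) with $2d\eta^2/\kappa=\eta\gamma$:
$$\mathbb E_t\Big[\sum_{i\le t}w_{t+1,i}\Big]\le W_te^{-\eta\gamma}\Big(1+\frac{\eta^2}{\kappa}h(a_t)\,\mathbb E_t\|\hat\ell_t\|_*^2\Big)\le W_te^{-\eta\gamma}(1+\eta\gamma)\le W_t .$$
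Each round adds one new weight equal to $1$, so $\mathbb E[W_t]\le t$. Hence $\mathbb E[w_{j+1,i}]\le\mathbb E[W_j]\le T$ for all $i\le j\le T$.

**Step 3: small weights mean small regret.** Fix an interval $\mathcal I=\{i,\dots,j\}$ and $u\in\mathcal X$. The point $u'=(1-\gamma)u$ has $h(u')\ge\gamma$, so the definition of $F$ gives
$$w_{j+1,i}\ge\gamma\exp\Big(\eta\sum_{t\in\mathcal I}\big(\langle\hat\ell_t,a_t-u'\rangle-\gamma\big)\Big).$$
By Step 2, Jensen's inequality and the unbiasedness of $\hat\ell_t$,
$$\mathbb E\sum_{t\in\mathcal I}\langle\ell_t,a_t-u'\rangle\le\gamma|\mathcal I|+\frac{\log(T/\gamma)}{\eta}.$$
Finally, $\mathbb E_t[x_t]-u=(a_t-u')-\gamma(a_t+u)$ and $|\langle\ell_t,a_t+u\rangle|\le2$. Therefore
$$\mathbb E\sum_{t\in\mathcal I}\langle\ell_t,x_t-u\rangle\le3\gamma|\mathcal I|+\frac{2d\log(T/\gamma)}{\kappa\gamma}. \tag{3}$$

Summing over intervals gives the main result.

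**Theorem 3.** *Let $p\in(1,2]$ and $\gamma=\min\big\{1,\sqrt{dS\log T/((p-1)T)}\big\}$. For all comparators $u_1,\dots,u_T\in\mathcal X$ with at most $S-1$ switches, Algorithm 1 guarantees*
$$\mathbb E[\mathrm{Reg}_S]\le7\sqrt{\frac{dST\log T}{p-1}}=\tilde O\big(\sqrt{dST}\big).$$

*Proof.* If $\gamma=1$, the trivial bound $2T$ suffices. Otherwise, sum (3) over the at most $S$ intervals on which $u_t$ is constant. Since $\gamma\ge1/T$, the total is at most $3\gamma T+4dS\log T/(\kappa\gamma)$, which equals the stated bound. ∎

## 5 Extensions

**Strongly convex domains.** Now let $\mathcal X$ be the unit ball of an arbitrary norm $\|\cdot\|$, with losses in the dual unit ball. The set $\mathcal X$ is $\alpha$-strongly convex if
$$\|\lambda x+(1-\lambda)y\|\le1-\tfrac\alpha2\lambda(1-\lambda)\|x-y\|^2\qquad(x,y\in\mathcal X,\ \lambda\in[0,1]).$$
Luo et al. obtain $\tilde O(d^{1/p}\sqrt{ST})$ when $\mathcal X$ is also smooth and lies between the $\ell_p$ and $\ell_q$ unit balls. Our argument needs neither condition. We explore with John contact points, as Bubeck et al. (2012) do, taking those of the inscribed ellipsoid.

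**Theorem 4.** *On every $\alpha$-strongly convex unit ball, some algorithm guarantees $\mathbb E[\mathrm{Reg}_S]\le7\sqrt{(1+1/\alpha)\,dST\log T}$.*

The proof only has to verify (1) and (2); see Appendix C.

**Logarithmic time per round.** Learners can be retired in the manner of Hazan and Seshadhri (2007). Let $2^{k(i)}$ be the largest power of two dividing $i$, and keep learner $i$ only in rounds $i\le t<i+2^{k(i)}$. At most $L=1+\lfloor\log_2T\rfloor$ learners are alive at once, one for each value of $k$. Deleting a weight only lowers $W_t$, so (3) holds on every initial segment of a lifetime.

The map $i\mapsto i+2^{k(i)}$ strictly increases $k$, so every interval splits into at most $L$ such segments. Thus Theorem 3 holds with $SL$ in place of $S$, using $O(d\log T)$ time per round.

## 6 Conclusion and Discussions

Optimal switching regret on $\ell_p$ balls follows from two applications of one convexity inequality. Luo et al. remarked that separate base and meta estimators seemed necessary for this problem. One estimator is enough once exploration takes place around the average. Our argument depends on curvature, so it does not replace their general corralling recipe on domains such as the simplex. Like theirs, it assumes that $S$ is known.

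## Appendix A Omitted Details for Section 2

We recall the usual proof of (1). For $p=2$ it is an identity, so let $p<2$. For $\varepsilon>0$, put $r_n=(x_n^2+\varepsilon)^{1/2}$ and $\psi_\varepsilon(x)=(\sum_nr_n^p)^{2/p}$. The second derivative of $r_n^p$ in $x_n$ is
$$p\,r_n^{p-2}\big(1-(2-p)x_n^2/r_n^2\big)\ge p(p-1)r_n^{p-2}.$$
Since $s\mapsto s^{2/p}$ is convex and increasing,
$$\delta^\top\nabla^2\psi_\varepsilon(x)\,\delta\ge2\kappa\|r\|^{2-p}\sum_nr_n^{p-2}\delta_n^2\ge2\kappa\|\delta\|^2 .$$
The last step is Hölder's inequality applied to $|\delta_n|^p=(r_n^{p-2}\delta_n^2)^{p/2}(r_n^p)^{1-p/2}$. Taylor's theorem now gives (1) for $1-\psi_\varepsilon$. As $\varepsilon\to0$, this function and its gradient converge pointwise to $h$ and $\nabla h$. ∎

## Appendix B The Guarantee for the Original Algorithm

Here we prove Theorem 1 of Luo et al. (2022) for their own algorithm and tuning. The cancellation of the bias is their argument. The imported local-norm lemma is replaced by the tangent-line bound behind Lemma 1. Notation is local to this appendix, and $D$ denotes Bregman divergence.

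**Their algorithm.** The parameters are
$$C=\sqrt{p-1}\;2^{-\frac2{p-1}},\quad \eta=C\sqrt{\tfrac S{dT}},\quad\gamma=4d\eta,\quad\varepsilon=\min\Big\{\sqrt{\tfrac S{dT}},\tfrac1{16d},\tfrac{C^2}2\Big\},\quad\beta=8d\varepsilon,\quad B=\frac{d\eta}{C^2},$$
where $B$ is their $1/(\lambda T)$. We may assume $dS<T$, since otherwise the bound $2T$ suffices. Then $\gamma<1$ and $\beta\le1/2$.

Base learner $i$ starts from $a_i^{(i)}=0$. It runs mirror descent on $(1-\gamma)\mathcal X$ with regularizer $R(a)=-\log(1-\|a\|^p)$, rate $\eta$ and losses $\hat\ell_t$. It proposes $\tilde a_t^{(i)}=a_t^{(i)}/\|a_t^{(i)}\|$ with probability $\|a_t^{(i)}\|$. Otherwise it *explores*, proposing a uniform signed basis vector $\pm e_n$.

The meta learner holds a distribution $v_t$ on $\{1,\dots,T\}$, initially uniform, with renormalization $\hat v_t$ to $\{1,\dots,t\}$. With probability $\beta$ it plays a uniform $\pm e_n$. Otherwise it plays the proposal of $i\sim\hat v_t$. Thus an exploring proposal is played with probability
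$$\rho_t=(1-\beta)\sum_i\hat v_{t,i}(1-\|a_t^{(i)}\|)\ge\gamma/2.$$
In that case $\hat\ell_t=d\langle\ell_t,x_t\rangle x_t/\rho_t$, and otherwise $\hat\ell_t=0$. With $M_t=\frac\beta dI+(1-\beta)\sum_i\hat v_{t,i}\tilde a_t^{(i)}\tilde a_t^{(i)\top}$, set
$$c_{t,i}=\langle\ell_t,x_t\rangle\langle\tilde a_t^{(i)},M_t^{-1}x_t\rangle,\qquad b_{t,i}=\frac{B(1-\|a_t^{(i)}\|)}{\rho_t},\qquad\hat c_{t,i}=c_{t,i}-b_{t,i}\qquad(i\le t).$$
For $i>t$, let $\hat c_{t,i}=\sum_{j\le t}\hat v_{t,j}\hat c_{t,j}$. The update is $v_{t+1,i}=(1-1/T)v'_{t,i}+1/T^2$, where $v'_{t,i}\propto v_{t,i}e^{-\varepsilon\hat c_{t,i}}$.

Fix an interval $\mathcal I$ starting at $j$ and a point $u\in\mathcal X$, and put $u'=(1-\gamma)u$.

**Base regret.** Write $a=a_t^{(j)}$, $H=1-\|a\|^p$ and $f(s)=|s|^p$. The conjugate of $f$ satisfies $(f^*)''(y)=|y/p|^{q-2}/(p(p-1))$. From $\log s\le s-1$ we get $D_R(z,a)\ge\sum_nD_f(z_n,a_n)/H$.

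For each $n$, with probability $\rho_t/d$ we have $\eta\hat\ell_t=g_ne_n$, where $g_n=\eta d\ell_{t,n}/\rho_t$ and $|g_n|\le|\ell_{t,n}|$. On that event, Taylor's theorem bounds the stability term:
$$\sup_z\big\{\langle\eta\hat\ell_t,a-z\rangle-D_R(z,a)\big\}\le\frac{D_{f^*}\big(f'(a_n)-Hg_n,\,f'(a_n)\big)}H\le\frac{Hg_n^2\big(|a_n|^{p-1}+|\ell_{t,n}|\big)^{q-2}}{2p(p-1)}.$$
The inequalities of Hölder and Minkowski give $\sum_n\ell_{t,n}^2(|a_n|^{p-1}+|\ell_{t,n}|)^{q-2}\le2^{q-2}$. Also $H\le p(1-\|a\|)$ and $2^{q-3}/(p-1)\le C^{-2}$. So the stability term has conditional mean at most $\eta b_{t,j}$.

By the optimality condition of mirror descent, $\langle\eta\hat\ell_t,a_t^{(j)}-u'\rangle$ is at most the stability term plus $D_R(u',a_t^{(j)})-D_R(u',a_{t+1}^{(j)})$. Since $D_R(u',0)\le\log(1/\gamma)$,
$$\mathbb E\sum_{t\in\mathcal I}\big(\langle\ell_t,a_t^{(j)}-u'\rangle-b_{t,j}\big)\le\frac{\log(1/\gamma)}\eta. \tag{4}$$

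**Meta regret.** We have $\varepsilon|c_{t,i}|\le\varepsilon d/\beta=1/8$, $\ \varepsilon b_{t,i}\le2\varepsilon B/\gamma\le1/4$ and $\sum_i\hat v_{t,i}b_{t,i}\le2B$. Given the proposals, $x_t$ has second moment $M_t$. Hence $\mathbb E_t[c_{t,i}]=\langle\ell_t,a_t^{(i)}\rangle$ and
$$\mathbb E_t\sum_i\hat v_{t,i}c_{t,i}^2\le\mathbb E_t\sum_i\hat v_{t,i}\langle\tilde a_t^{(i)},M_t^{-1}\tilde a_t^{(i)}\rangle\le\frac d{1-\beta}\le2d .$$
The definition of $\hat c_{t,i}$ for $i>t$ gives $\langle v_t,\hat c_t\rangle=\sum_{i\le t}\hat v_{t,i}\hat c_{t,i}$ and, by Jensen's inequality, $\sum_iv_{t,i}\hat c_{t,i}^2\le\sum_{i\le t}\hat v_{t,i}\hat c_{t,i}^2$. Thus $\varepsilon\,\mathbb E_t\sum_iv_{t,i}\hat c_{t,i}^2\le4d\varepsilon+B$.

Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\langle v_t,\hat c_t\rangle-\hat c_{t,j}\le\frac1\varepsilon\log\frac{v_{t+1,j}}{(1-1/T)\,v_{t,j}}+\varepsilon\sum_iv_{t,i}\hat c_{t,i}^2 .$$
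Sum over $\mathcal I$, use $v_{t,j}\ge T^{-2}$, and write $\bar a_t=\sum_i\hat v_{t,i}a_t^{(i)}$. This yields
$$\mathbb E\sum_{t\in\mathcal I}\big(\langle\ell_t,\bar a_t-a_t^{(j)}\rangle+b_{t,j}\big)\le\frac{2\log T+2}\varepsilon+(4d\varepsilon+3B)|\mathcal I|. \tag{5}$$

**Overall regret.** Add (4) and (5), use $\mathbb E_t[x_t]=(1-\beta)\bar a_t$, and sum over the at most $S$ intervals:
$$\mathbb E[\mathrm{Reg}_S]\le\frac{S\log(1/\gamma)}\eta+\frac{S(2\log T+2)}\varepsilon+(4d\varepsilon+3B+\beta+\gamma)T .$$
For fixed $p$ every term is $\tilde O(\sqrt{dST})$. For the second term, this uses $S/\varepsilon\le\sqrt{dST}+16dS+2S/C^2$ and $dS<T$. ∎

## Appendix C Omitted Details for Section 5

*Proof of Theorem 4.* We first verify (1) with $\kappa=\alpha/(1+\alpha)$, where $\nabla h(x)$ stands for any supergradient. This is enough for both lemmas: in Lemma 1, optimality of $a$ makes $-h(a)\theta$ a supergradient of the concave function $h$ at $a$.

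Write $x=re$ and $y=se'$ with $r,s\ge0$ and $\|e\|=\|e'\|=1$. The supergradients of $h$ at $x$ are the vectors $-2r\phi$ with $\|\phi\|_*=\langle\phi,e\rangle=1$. Apply $\phi$ to $\lambda e'+(1-\lambda)e$, use strong convexity of $\mathcal X$, and let $\lambda\to0$. This gives $1-\langle\phi,e'\rangle\ge\frac\alpha2\|e-e'\|^2$. Hence
$$h(x)-2r\langle\phi,y-x\rangle-h(y)=(r-s)^2+2rs\big(1-\langle\phi,e'\rangle\big)\ge(r-s)^2+\alpha rs\|e-e'\|^2\ge\kappa\|x-y\|^2 .$$
The last step is Cauchy–Schwarz applied to $\|x-y\|\le|r-s|+\sqrt{rs}\,\|e-e'\|$.

For (2) we use John's theorem (John, 1948). After a linear change of coordinates, $\mathcal X$ contains the Euclidean unit ball, and there is a symmetric random vector $z$, supported on the common boundary points of the two bodies, with $\mathbb E[zz^\top]=I/d$. The inclusion gives $\|\ell_t\|_2\le\|\ell_t\|_*\le1$. A hyperplane supporting $\mathcal X$ at $z$ also supports the Euclidean ball there, so $\|z\|_*=1$.

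In the exploration rounds of Algorithm 1, play a fresh copy $x_t$ of $z$ and set $\hat\ell_t=d\langle\ell_t,x_t\rangle x_t/\rho_t$. Then $\mathbb E_t[x_t]=(1-\gamma)a_t$, the estimator is unbiased, $\|\hat\ell_t\|_*\le d/\gamma$, and $\mathbb E_t\|\hat\ell_t\|_*^2=d\|\ell_t\|_2^2/\rho_t\le d/\rho_t$. So (2) holds. Steps 2 and 3 and the proof of Theorem 3 now apply with $\kappa$ in place of $p-1$. ∎
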